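# A sharp threshold for linear convergence to the minimum-norm solution of cocoercive inclusions under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in(A+B)x$ in an infinite-dimensional real Hilbert space, with $B$ maximal monotone, under a global error bound of modulus $\mu$. We determine how fast deterministic methods that evaluate $A$ and resolvents of $B$ can approach the minimum-norm solution in the worst case. For $1/L$-cocoercive $A$, the optimal error after $n$ rounds decays geometrically if $L<\mu$, has order $n^{-1}$ if $L=\mu$, and has order $n^{-1/2}$ if $L>\mu$. As $L/\mu\to0$, the optimal geometric exponent is asymptotically one third of the exponent for approaching the solution set. If $A$ is only monotone and $L$-Lipschitz continuous, the optimal order is $n^{-1/2}$ for all $L,\mu>0$. This order is attained by a fixed-step, noninertial version of the strongly convergent forward-backward-forward algorithm of Tan and Qin.

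*AMS subject classification:* 47J25, 47H05, 65K15, 68Q25.

*Keywords:* Monotone inclusion, minimum-norm solution, error bound, oracle complexity, split feasibility.

## 1 Introduction

This paper concerns the cost of computing the solution of least norm of the problem

$$\boxed{\text{find } x\in\mathcal H\text{ with } 0\in Ax+Bx.}\tag{1.1}$$

Here $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, and $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone. We write $S$ for the solution set, $\mathrm d_S$ for the distance to $S$, $p=P_S0$ for the minimum-norm solution, and $J_M=(I+M)^{-1}$.

**Example 1.1** Given closed convex sets $C,Q$ and a bounded linear operator $T$, the split feasibility problem asks for $x\in C$ with $Tx\in Q$. It leads to (1.1) with $A=T^*(I-P_Q)T$ and the normal cone operator $B=N_C$. In this case $A$ is the gradient of a convex function. In the compressed sensing model of [1], $C$ is an $\ell^1$-ball and $Q$ is a point.

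Tseng's forward-backward-forward (FBF) method [2] converges weakly to some solution of (1.1). Anchoring in the manner of Halpern [3] makes the convergence strong; see Gibali and Thong [4]. Tan and Qin [1] studied two relaxed inertial algorithms of the form

$$\begin{cases}d_k=(1-\delta_k)\big(t_k+\gamma_k(t_k-t_{k-1})\big),\\ g_k=J_{\psi_kB}(d_k-\psi_kAd_k),\\ u_k=g_k-\psi_k(Ag_k-Ad_k),\\ t_{k+1}=(1-\sigma)d_k+\sigma u_k.\end{cases}\tag{1.2}$$

Their first algorithm has $\delta_k=0$ and, for suitable parameters, converges R-linearly when $B$ is strongly monotone [1, Theorem 3.5]. Their second has $\delta_k\to0$ and $\sum\delta_k=\infty$, and converges strongly to $p$ [1, Theorem 3.6]. The statement of the former theorem names the second algorithm, although its proof treats the first. This suggests a question: when can any method converge linearly *and* select $p$?

Selection matters only if there are several solutions. We therefore weaken $\mu$-strong monotonicity to the error bound

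$$\mu\,\mathrm d_S(x)\le\|w\|\qquad\text{whenever } w\in(A+B)x.\tag{1.3}$$

Conditions of this kind are classical sources of linear convergence to some solution [2, 5]. Put $\kappa=L/\mu$. Call one evaluation of $A$, followed by one evaluation of a resolvent $J_{\psi B}$ with arbitrary $\psi>0$, a *round*. For fixed $\kappa$ and a fixed bound on $\|p\|$, we prove that the smallest worst-case distance to $p$ achievable by a deterministic method in $n$ rounds, in infinite dimension, has the following order.

| Forward operator $A$ | $0<\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| $L$-Lipschitz gradient of a convex function | $e^{-\Theta(n)}$ | $n^{-1}$ | $n^{-1}$ |
| $1/L$-cocoercive | $e^{-\Theta(n)}$ | $n^{-1}$ | $n^{-1/2}$ |
| monotone and $L$-Lipschitz | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The main findings are these.

1. For cocoercive $A$, uniform linear convergence to $p$ is possible exactly when $\kappa<1$. It requires exponentially large resolvent steps.
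2. For $\kappa\le1/2$ and $\|p\|\le1$, the optimal error in the first two rows is $\kappa^{n/3}e^{O(n)}$, while the optimal distance to $S$ is $\kappa^ne^{O(n)}$. The implied constants are absolute.
3. At $\kappa=1$, cocoercive problems admit acceleration even when neither operator is a subdifferential. This fails for every $\kappa>1$.
4. Allowing linear skew operators $A$ removes the threshold.

Optimal rates for the *residual* of anchored methods are known [6, 7], but a small residual does not imply proximity to $p$. The closest work we know is that of Barros, Guigues, Behling and Santos [8], who give upper bounds on the distance of Halpern iterates to the best approximation under Hölder error bounds. Cortild, Marschner and Staudigl [9] give complexity guarantees for hierarchical variational inequalities. Zhang, Chen, Xu and Zhang [10] prove lower bounds in function values for simple bilevel optimization. To our knowledge, the four statements above are new.

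We use several established tools: Tikhonov continuation, resisting oracles and chain constructions [11, 12], the division of a chain into odd and even links (see [13]), and the accelerated scheme of Auslender and Teboulle [14]. For acceleration in the presence of a nonpotential monotone term, see [15].

Section 2 fixes the model and collects four lemmas. Section 3 treats the linear, critical and slow regimes. Section 4 proves the remaining lower bound by means of a split feasibility problem, and Section 5 concludes.

## 2 Preliminaries

We use standard facts on monotone operators from [16]. In particular, $A+B$ is maximal monotone, $S$ is closed and convex, and resolvents are firmly nonexpansive.

If $\|p\|\le R$, replacing $(A,B)$ by $\big((LR)^{-1}A(R\,\cdot),(LR)^{-1}B(R\,\cdot)\big)$ reduces the problem to $L=R=1$ and preserves $\kappa$. We therefore impose the following conditions.

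- **(C1)** $S\ne\emptyset$ and $\|p\|\le1$.
- **(C2)** $A$ is monotone and $1$-Lipschitz continuous, and $B$ is maximal monotone.
- **(C3)** $\mathrm d_S(x)\le\kappa\|w\|$ whenever $w\in(A+B)x$.

**Definition 2.1** The class $\mathcal M_\kappa$ consists of the pairs $(A,B)$ satisfying (C1)–(C3). Its subclass $\mathcal C_\kappa$ consists of those with $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$. Its subclass $\mathcal G_\kappa$ consists of those for which $A$ is the gradient of a convex function.

By the Baillon–Haddad theorem, $\mathcal G_\kappa\subset\mathcal C_\kappa\subset\mathcal M_\kappa$.

**Definition 2.2** An *$n$-round method* makes $2n$ queries, alternately of the forms $Ax$ and $J_{\psi B}x$, and then returns a point $\hat x$. The query points, the steps $\psi>0$ and the output are arbitrary deterministic functions of the preceding answers. For a class $\mathcal F$ of problems on a fixed infinite-dimensional $\mathcal H$, put

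$$E_n(\mathcal F)=\inf\sup_{(A,B)\in\mathcal F}\|\hat x-p\|,\qquad D_n(\mathcal F)=\inf\sup_{(A,B)\in\mathcal F}\mathrm d_S(\hat x),$$

where the infima run over all $n$-round methods and $n\ge1$.

The output $0$ shows that $E_n\le1$ for all our classes. The next four lemmas are standard in substance; we prove the forms we need.

**Lemma 2.1** *Let $M$ be maximal monotone with zero set $S\neq\emptyset$, and let $p=P_S0$ satisfy $\|p\|\le1$. Suppose that $\mathrm d_S(x)\le\nu\|w\|$ whenever $w\in Mx$. Then, for all $\psi>0$,*

$$\|J_{\psi M}0\|\le1,\qquad\|J_{\psi M}0-p\|^2\le\nu/\psi.$$

*Proof* Let $x=J_{\psi M}0$, so that $-x/\psi\in Mx$. Monotonicity gives $\langle x,x-p\rangle\le0$. Hence $\|x\|\le1$ and $\mathrm d_S(x)\le\nu/\psi$. Since $\langle p,p-P_Sx\rangle\le0$,

$$\|x-p\|^2\le\langle p,p-x\rangle\le\langle p,P_Sx-x\rangle\le\mathrm d_S(x).\qquad∎$$

**Lemma 2.2** *Let $(A,B)\in\mathcal C_\kappa$. Then $A$ takes a constant value $a$ on $S$. Put*

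$$t_0=0,\qquad t_{k+1}=J_B(t_k-At_k),\qquad q=\kappa\sqrt{2/(1+2\kappa^2)}<1.\tag{2.1}$$

*Then $\|t_k-p\|\le1$ and $\|At_k-a\|\le\mathrm d_S(t_k)\le q^k$. Moreover, $(B+a)t_{k+1}$ contains a vector of norm at most $q^k$.*

*Proof* For $s,s'\in S$, monotonicity of $B$ gives $\langle As-As',s-s'\rangle\le0$. Cocoercivity then gives $As=As'$.

Put $v=At_k-a$ and $b=t_k-t_{k+1}-v\in(B+a)t_{k+1}$. For $s\in S$,

$$\|t_{k+1}-s\|^2\le\|t_k-v-s\|^2-\|b\|^2\le\|t_k-s\|^2-\|v\|^2-\|b\|^2.$$

The choice $s=p$ gives $\|t_k-p\|\le1$. The choice $s=P_St_k$ gives $\|v\|,\|b\|\le\mathrm d_S(t_k)$ and

$$\mathrm d_S(t_{k+1})^2\le\mathrm d_S(t_k)^2-\tfrac12\|t_k-t_{k+1}\|^2.$$

The vector $(I-A)t_k-(I-A)t_{k+1}$ belongs to $(A+B)t_{k+1}$, and $I-A$ is nonexpansive. Thus $\mathrm d_S(t_{k+1})\le\kappa\|t_k-t_{k+1}\|$, which yields $\mathrm d_S(t_{k+1})\le q\,\mathrm d_S(t_k)$. ∎

In $\mathbb R^{N+1}$, with orthonormal basis $e_0,\dots,e_N$, let $\Pi_k$ denote the projection onto $V_k=\operatorname{span}\{e_0,\dots,e_k\}$. Write $x_{>k}=x-\Pi_kx$.

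**Lemma 2.3** *If $\Phi$ is proper, lower semicontinuous and convex, and $\Phi\circ\Pi_k\le\Phi$, then $J_{\psi\partial\Phi}(V_k)\subset V_k$ for all $\psi>0$. In particular, $P_K(V_k)\subset V_k$ for every nonempty closed convex set $K$ with $\Pi_kK\subset K$.*

*Proof* For $x\in V_k$, replacing $z$ by $\Pi_kz$ does not increase $\psi\Phi(z)+\frac12\|z-x\|^2$. This function has a unique minimizer. ∎

**Lemma 2.4** *Let $(A,B)$ belong to one of the three classes on a Euclidean space $X$, and let $\Psi\subset(0,\infty)$. Suppose that subspaces $\{0\}=W_0\subset\dots\subset W_{2n}$ of $X$ satisfy*

$$A(W_{2i-2})\subset W_{2i-1},\qquad J_{\psi B}(W_{2i-1})\subset W_{2i}\qquad(1\le i\le n,\ \psi\in\Psi).$$

*For every $n$-round method with steps in $\Psi$, there is a linear isometry $U:X\to\mathcal H$ with the following properties. The pair $(UAU^*,UBU^*)$ belongs to the same class. The output on this pair is at distance at least $\operatorname{dist}(p,W_{2n})$ from its minimum-norm solution, and at distance at least $\operatorname{dist}(S,W_{2n})$ from its solution set.*

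*Proof* For any $U$, the new operators are copies of $A$ and $B$, extended by zero operators on $(UX)^\perp$. The solution set is $\{x:U^*x\in S\}$, the distance to it is $\mathrm d_S(U^*x)$, and its element of least norm is $Up$. Hence the class is preserved.

We construct $U$ while the method runs. Let $x_1,\dots,x_{2n}$ be the query points, and put $x_{2n+1}=\hat x$ and $W_{2n+1}=X$. When $x_j$ is produced, $U$ has been defined on $W_{j-1}$. Extend it isometrically to $W_j$ so that $U(W_j\ominus W_{j-1})$ is orthogonal to $x_1,\dots,x_j$. This is possible because $\dim\mathcal H=\infty$.

For the final $U$, the vector $U^*x_j$ lies in $W_{j-1}$ and is determined by $U|_{W_{j-1}}$. The $j$th answer is $UAU^*x_j$ or $x_j+U(J_{\psi B}-I)U^*x_j$, so it is determined by $U|_{W_j}$. The construction is therefore consistent. Finally, $U^*\hat x\in W_{2n}$, which gives both bounds. ∎

## 3 Main results

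### 3.1 Linear convergence below the threshold

When $\kappa<1$ and $A$ is constant on $S$, the solution set is a level set of $B$. One very long resolvent step can then select $p$.

> **Algorithm A**
>
> **Initialization:** Given $\kappa\in(0,1)$ and $n\ge1$, put $\nu=\kappa/(1-\kappa)$ and define $q$ by (2.1).
>
> **Step 1.** Compute $t_{n-1}$ by (2.1).
>
> **Step 2.** Return $z_n=J_{\psi B}(-\psi At_{n-1})$, where $\psi=\nu^{1/3}q^{-2(n-1)/3}$.

**Theorem 3.1 (Linear convergence)** *Let $0<\kappa<1$ and $(A,B)\in\mathcal M_\kappa$, and suppose that $A$ is constant on $S$. Then*

$$\|J_{\psi B}(-\psi At)-p\|\le\psi\,\mathrm d_S(t)+\sqrt{\nu/\psi}\qquad(t\in\mathcal H,\ \psi>0).\tag{3.1}$$

*In particular, on $\mathcal C_\kappa$, Algorithm A uses $n$ rounds and satisfies $\|z_n-p\|\le2(\nu q^{n-1})^{1/3}$.*

*Proof* Let $a$ be the value of $A$ on $S$. Then $\|Ax-a\|\le\mathrm d_S(x)$ for all $x$. If $b\in(B+a)x$, condition (C3) gives

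$$\mathrm d_S(x)\le\kappa\|Ax-a+b\|\le\kappa\,\mathrm d_S(x)+\kappa\|b\|.$$

Hence $\mathrm d_S(x)\le\nu\|b\|$. Also $0\in(B+a)s$ for $s\in S$, so the zero set of $B+a$ is exactly $S$.

By Lemma 2.1, the point $J_{\psi(B+a)}0=J_{\psi B}(-\psi a)$ lies within $\sqrt{\nu/\psi}$ of $p$. Nonexpansiveness of $J_{\psi B}$ proves (3.1). The last assertion follows from Lemma 2.2. ∎

The cube root comes from balancing the two terms in (3.1). The next theorem shows that it is unavoidable for small $\kappa$.

**Theorem 3.2 (Cube-root law)** *Let $0<\kappa<1$, and let $\mathcal F$ be $\mathcal G_\kappa$ or $\mathcal C_\kappa$. For every $n\ge1$,*

$$\frac16\Big(\frac\kappa8\Big)^{n/3}\le E_n(\mathcal F)\le2\Big(\frac{\kappa q^{n-1}}{1-\kappa}\Big)^{1/3},\qquad\frac12\Big(\frac\kappa8\Big)^n\le D_n(\mathcal F)\le q^n.$$

*Consequently, $\log E_n(\mathcal F)/\log D_n(\mathcal F)\to1/3$ as $\kappa\to0$, uniformly in $n$.*

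*Proof* The upper bounds follow from Theorem 3.1 and Lemma 2.2. The final assertion follows from the four bounds and $q\le\sqrt2\kappa$. It remains to construct a hard problem in $\mathcal G_\kappa$.

*Step 1: the solution set.* Put $\rho=\kappa/8$, $r_i=\rho^{i-1}/6$ and $\varepsilon=\rho^{n/3}/6$. In $\mathbb R^{2n+1}$ define

$$a=\sum_{i=1}^nr_i(e_{2i-1}-e_{2i}),\qquad s=3\sum_{i=1}^n(r_ie_{2i-1}+r_{i+1}e_{2i}),\qquad v=\varepsilon\sum_{i=1}^n\rho^{n-i}(e_{2i-1}+e_{2i}).$$

Let $S$ be the convex hull of the points

$$p=\tfrac12e_0+s+v,\qquad y_m=\big(\tfrac12+12\varepsilon^2\big)e_0+s+\Pi_mv\quad(m=1,3,\dots,2n-1).$$

Since $\rho<1/8$, we have $\|s\|\le0.51$, $\|v\|^2\le3\varepsilon^2$ and $\varepsilon\le1/12$. Thus $\|p\|\le1$. Moreover,

$$\langle s,v_{>1}\rangle=\frac\varepsilon2\big((n-1)\rho^{n-1}+n\rho^n\big)\le\frac\varepsilon2\,\rho^{n/3}\,\frac{9n-8}{4^n}\le3\varepsilon^2.$$

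The coordinates of $s$ and $v$ are nonnegative, so

$$\langle p,y_m-p\rangle=6\varepsilon^2-\langle s+v,v_{>m}\rangle\ge0.$$

Therefore $p=P_S0$.

*Step 2: two families of inequalities.* We claim that, for $y\in S$ and $0\le k<2n$,

$$\langle a_{>k},y\rangle\ge\|a_{>k}\|^2\qquad(k\text{ even}),\tag{3.2}$$

$$\mathrm d_S(\Pi_ky)^2+\kappa\langle a_{>k},y\rangle\le0\qquad(k\text{ odd}).\tag{3.3}$$

By convexity, it suffices to consider $y=p$ and $y=y_m$. We use the identity $a_jv_j=(-1)^{j+1}\varepsilon r_n$, valid for $1\le j\le2n$.

If $k=2i-2$, then

$$\langle a_{>k},s\rangle=3(1-\rho)\sum_{l=i}^nr_l^2\ge2\sum_{l=i}^nr_l^2=\|a_{>k}\|^2.$$

Also $\langle a_{>k},v\rangle=0$ and $\langle a_{>k},\Pi_mv\rangle\in\{0,\varepsilon r_n\}$. This proves (3.2).

If $k=2i-1$, then

$$\langle a_{>k},s\rangle=-3r_ir_{i+1}+3(1-\rho)\sum_{l=i+1}^nr_l^2\le-3r_{i+1}^2(\rho^{-1}-1)\le-\frac{21}\kappa r_{i+1}^2,$$

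while $\|s_{>k}\|^2\le18r_{i+1}^2/(1-\rho^2)\le21r_{i+1}^2$. Hence

$$\|s_{>k}\|^2+\kappa\langle a_{>k},s\rangle\le0.\tag{3.4}$$

We have $\Pi_ky_m=y_{\min\{k,m\}}-s_{>k}$ and $\langle a_{>k},\Pi_mv\rangle=0$. So (3.4) proves (3.3) for $y=y_m$. For $y=p$, we have

$$\|\Pi_kp-y_k\|^2=144\varepsilon^4+\|s_{>k}\|^2,\qquad\kappa\langle a_{>k},v\rangle=-\kappa\varepsilon r_n=-288\varepsilon^4,$$

and (3.3) again follows from (3.4).

*Step 3: the operators.* Let $A=P_K$, where $K=\operatorname{conv}\{\Pi_ka:k=0,2,\dots,2n\}$. This is the $1$-Lipschitz gradient of the convex function $x\mapsto\max_{z\in K}\big(\langle x,z\rangle-\frac12\|z\|^2\big)$. Inequality (3.2) says that $\langle y-a,\Pi_ka-a\rangle\le0$ for $y\in S$ and even $k$. Thus $A=a$ on $S$.

Let $B=\partial\Phi$, where

$$F(x)=\kappa^{-1}\mathrm d_S(x)^2-\langle a,x\rangle,\qquad\Phi(x)=\max\big\{F(x),F(\Pi_1x),F(\Pi_3x),\dots,F(\Pi_{2n-1}x)\big\}.$$

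The convex function $\Phi+\langle a,\cdot\rangle$ is at least $\kappa^{-1}\mathrm d_S^2$ everywhere. By (3.3), it vanishes on $S$. Hence $-a\in By$ for $y\in S$. For $b\in Bx$, monotonicity of $A$ and the subgradient inequality give

$$\langle Ax+b,x-P_Sx\rangle\ge\langle a+b,x-P_Sx\rangle\ge\kappa^{-1}\mathrm d_S(x)^2.$$

Thus the solution set is $S$, and $(A,B)\in\mathcal G_\kappa$.

*Step 4: the lower bounds.* We have $\Pi_kK\subset K$ for even $k$ and $\Phi\circ\Pi_k\le\Phi$ for odd $k$. By Lemma 2.3, $A$ preserves $V_k$ for even $k$, and every $J_{\psi B}$ preserves $V_k$ for odd $k$. So Lemma 2.4 applies with $W_j=V_{j-1}$ for $j\ge1$.

The last coordinate of $p$ is at least $\varepsilon$. The last coordinate of every point of $S$ is at least $3r_{n+1}=\rho^n/2$. These are the required bounds. ∎

**Remark 3.3** The final step can be taken without knowing $\kappa$. Under the hypotheses of (3.1), if $0\ne w\in(A+B)t$, the choice $\psi=\|w\|^{-2/3}$ gives an error of at most $(\kappa+\sqrt\nu)\|w\|^{1/3}$. Each iteration of (1.2) supplies a pair $t=g_k$, $w=(d_k-u_k)/\psi_k$ with $w\in(A+B)t$.

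### 3.2 Acceleration at the threshold

We first treat gradient operators, allowing errors in their evaluation. The critical cocoercive case will then be reduced to this one. Put $\alpha_i=i/2$ and $\Gamma_i=i(i+1)/4$, so that $\Gamma_i=\Gamma_{i-1}+\alpha_i$ and $\alpha_i^2\le\Gamma_i$.

> **Algorithm B**
>
> **Initialization:** Choose a starting point $x^{(0)}$ and a number of stages $m$.
>
> **Stage $j=1,\dots,m$.** Put $\lambda=4^{-j}$ and $x_0=z_0=x^{(j-1)}$. For $i=1,\dots,2^{j+3}$, compute
> $$y_i=\frac{\Gamma_{i-1}x_{i-1}+\alpha_iz_{i-1}}{\Gamma_i},\qquad z_i=J_{\alpha_i(B+\lambda I)}(z_{i-1}-\alpha_ih_i),\qquad x_i=\frac{\Gamma_{i-1}x_{i-1}+\alpha_iz_i}{\Gamma_i},$$
> where $h_i$ approximates $Ay_i$. Let $x^{(j)}$ be the last $x_i$.

There are fewer than $2^{m+4}$ steps. Each uses one resolvent of $B$, since $J_{\alpha(B+\lambda I)}x=J_{\frac\alpha{1+\alpha\lambda}B}\big(\frac x{1+\alpha\lambda}\big)$.

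**Lemma 3.4** *Let $\kappa\ge1$, $(A,B)\in\mathcal G_\kappa$ and $\|x^{(0)}-p\|\le1$. As long as all the vectors $h_i$ used so far satisfy $\|h_i-Ay_i\|\le8^{-m}$, the points computed so far satisfy*

$$\|z_i-p\|\le9\sqrt\kappa,\qquad\|x^{(j)}-p\|\le5\sqrt\kappa\,2^{-j}.$$

*Proof* We use induction on the stage $j$. Write $A=\nabla f$ and $x^*=J_{(A+B)/\lambda}0$. By Lemma 2.1 and the induction hypothesis,

$$\|x^*-p\|\le\sqrt\kappa\,2^{-j},\qquad\|z_0-x^*\|\le11\sqrt\kappa\,2^{-j}.$$

Let $\phi(x)=f(x)-f(x^*)-\langle Ax^*,x-x^*\rangle\ge0$, and let $\ell\le\phi$ be the affine function tangent to $\phi$ at $y_i$. Since $x_i-y_i=\alpha_i(z_i-z_{i-1})/\Gamma_i$ and $\ell(x^*)\le0$, the descent lemma gives

$$\begin{aligned}\Gamma_i\phi(x_i)&\le\Gamma_{i-1}\ell(x_{i-1})+\alpha_i\ell(z_i)+\tfrac12\|z_i-z_{i-1}\|^2\\&\le\Gamma_{i-1}\phi(x_{i-1})+\alpha_i\langle Ay_i-Ax^*,z_i-x^*\rangle+\tfrac12\|z_i-z_{i-1}\|^2.\end{aligned}$$

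Strong monotonicity of $B+\lambda I$ gives

$$\alpha_i\langle h_i-Ax^*,z_i-x^*\rangle+\alpha_i\lambda\|z_i-x^*\|^2\le\tfrac12\big(\|z_{i-1}-x^*\|^2-\|z_i-x^*\|^2-\|z_i-z_{i-1}\|^2\big).$$

Since $\|h_i-Ay_i\|\le\lambda2^{-j}$, we also have

$$\langle Ay_i-h_i,z_i-x^*\rangle\le\tfrac\lambda2\big(4^{-j}+\|z_i-x^*\|^2\big).$$

Combine these three inequalities and sum over the steps of the stage. Using $\phi\ge0$, $x_i=\Gamma_i^{-1}\sum_{l=1}^i\alpha_lz_l$ and convexity of the squared norm, we obtain

$$\|z_i-x^*\|^2+\lambda\Gamma_i\|x_i-x^*\|^2\le\|z_0-x^*\|^2+\lambda\Gamma_i4^{-j}.$$

Throughout the stage $\lambda\Gamma_i\le32$, so $\|z_i-p\|\le(11+6+1)\sqrt\kappa\,2^{-j}\le9\sqrt\kappa$. At its end $\lambda\Gamma_i\ge16$, so $\|x^{(j)}-p\|\le(\frac{11}4+1+1)\sqrt\kappa\,2^{-j}$. ∎

**Theorem 3.5 (Critical rate)** *For $\kappa\ge1$, we have $E_n(\mathcal G_\kappa)\le160\sqrt\kappa/n$. Moreover, there is an absolute constant $c$ such that $E_n(\mathcal C_1)\le c/n$.*

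*Proof* The first assertion is trivial for $n<32$. Otherwise, apply Lemma 3.4 with $x^{(0)}=0$, $h_i=Ay_i$ and $2^{m+4}\le n<2^{m+5}$.

Now let $(A,B)\in\mathcal C_1$, and let $a$ be the value of $A$ on $S$. Fix $m\ge1$ and put

$$\omega=(85\cdot8^m)^4,\qquad\Delta(x)=Ax-a-(x-P_Sx).$$

The map $\Delta$ is $2$-Lipschitz continuous. We show that it is small wherever $B+a$ is small, so that $A-a$ is nearly a gradient there.

*Step 1: rigidity.* Let $b\in(B+a)x$, $r=x-P_Sx$ and $v=Ax-a$. Cocoercivity gives $\|v\|^2\le\langle v,r\rangle$, and hence $\|v\|\le\|r\|$. Condition (C3) with $\kappa=1$ gives $\|r\|\le\|v\|+\|b\|$. Therefore

$$\|\Delta(x)\|^2=\|v-r\|^2\le\|r\|^2-\|v\|^2\le2\,\mathrm d_S(x)\|b\|.\tag{3.5}$$

*Step 2: convex combinations.* Call $z$ *good* if $\|z-p\|\le9$ and $(B+a)z$ contains a vector of norm at most $50/\omega$. Let $y=\sum_l\theta_lz_l$ be a convex combination of good points, with corresponding vectors $b_l$. Put $y'=J_{B+a}y$. Then $\|y'-p\|\le9$ and $y-y'\in(B+a)y'$. Averaging the inequalities $\langle y-y'-b_l,y'-z_l\rangle\ge0$ yields

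$$\|y-y'\|^2\le\sum_l\theta_l\|b_l\|\|y'-z_l\|\le900/\omega.$$

Applying (3.5) at $y'$, we find

$$\|\Delta(y)\|\le60\,\omega^{-1/2}+\sqrt{540}\,\omega^{-1/4}\le84\,\omega^{-1/4}.\tag{3.6}$$

*Step 3: a surrogate problem.* Put $A'=I-P_S=\nabla(\frac12\mathrm d_S^2)$ and $B'=\omega(B+a)$. Every point of $S$ is a zero of both operators. Moreover, $\langle A'x+b,x-P_Sx\rangle\ge\mathrm d_S(x)^2$ for $b\in B'x$. Hence $(A',B')\in\mathcal G_1$, with the same $S$ and $p$.

Let $k$ be the least integer with $(2/3)^{k/2}\le\omega^{-2}$; thus $k=O(m)$. Run $k+1$ steps of (2.1), and put $\tilde a=At_k$ and $x^{(0)}=t_{k+1}$. By Lemma 2.2, $\|\tilde a-a\|\le\omega^{-2}$, $\|x^{(0)}-p\|\le1$, and $x^{(0)}$ is good.

Apply Algorithm B to $(A',B')$ with

$$h_i=Ay_i-\tilde a+\omega(\tilde a-a).$$

The unknown vector $a$ cancels from the update, which becomes

$$z_i=J_{\alpha_i(\omega B+\lambda I)}\big(z_{i-1}-\alpha_i(Ay_i+(\omega-1)\tilde a)\big).$$

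So each step costs one round for the original problem.

*Step 4: the errors stay small.* We prove by induction that every resolvent output of Algorithm B is good. Suppose this holds before a given step. Then $y_i$ and $z_{i-1}$ are convex combinations of good points. By (3.6),

$$\|h_i-A'y_i\|=\|\Delta(y_i)+(\omega-1)(\tilde a-a)\|\le85\,\omega^{-1/4}=8^{-m}.$$

The same bound held at all earlier steps, so Lemma 3.4 gives $\|z_i-p\|\le9$. Furthermore, $\omega(B+a)z_i$ contains the vector

$$(z_{i-1}-z_i)/\alpha_i-h_i-\lambda z_i,$$

whose norm is at most $36+10+10/4<50$. Hence $z_i$ is good.

Lemma 3.4 now gives $\|x^{(m)}-p\|\le5\cdot2^{-m}$ after at most $2^{m+4}+O(m)$ rounds. This proves the second assertion. ∎

The matching lower bound is proved in Section 4.

### 3.3 The slow regime

All three lower bounds in this subsection come from one operator.

**Lemma 3.6** *Let $\beta>0$ and $N>n$. In $\mathbb R^{N+1}$, put $c_i=e_0+\sqrt\beta\,e_i$ for $1\le i\le N$, and*

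$$S=\{x:\langle c_i,x\rangle\ge1\text{ for all }i\},\qquad Y_k=\operatorname{span}\{c_1,\dots,c_k\},\qquad Y_0=\{0\}.$$

*There is a maximal monotone operator $M$ with zero set $S$ such that:*

1. *$\mathrm d_S(x)\le\beta\|w\|$ whenever $w\in Mx$;*
2. *$J_{hM}(Y_{k-1})\subset Y_k$ for $0<h\le1$ and $1\le k\le N$.*

*Moreover, $p=P_S0$ satisfies $\|p\|\le1$, and $\operatorname{dist}(p,Y_n)^2\to\beta/(n+\beta)$ as $N\to\infty$.*

*Proof* For $\lambda\in\mathbb R^N$, put

$$\sigma_i(x,\lambda)=\langle c_i,x\rangle-1+\beta\Big(\sum_{j<i}\lambda_j-\sum_{j>i}\lambda_j\Big).$$

Let $Mx$ consist of the vectors $-\sum_i\lambda_ic_i$ for which

$$\lambda\ge0,\qquad\sigma(x,\lambda)\ge0,\qquad\langle\lambda,\sigma(x,\lambda)\rangle=0.\tag{3.7}$$

The dependence of $\sigma$ on $\lambda$ is given by a skew-symmetric matrix. Hence two points of the graph satisfy

$$\langle w-w',x-x'\rangle=-\langle\lambda-\lambda',\sigma-\sigma'\rangle=\langle\lambda,\sigma'\rangle+\langle\lambda',\sigma\rangle\ge0.$$

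To solve $y\in x+hMx$ with $h>0$, substitute $x=y+h\sum_i\lambda_ic_i$ into (3.7). The symmetric part of the matrix of the resulting linear complementarity problem is $h(\langle c_i,c_j\rangle)_{i,j}$, which is positive definite. So the problem is solvable, and $M$ is maximal monotone by Minty's theorem.

The vectors $c_i$ are linearly independent, so the zero set of $M$ is $S$. If $w=-\sum_i\lambda_ic_i\in Mx$, then $\Lambda:=\sum_i\lambda_i=-\langle w,e_0\rangle\le\|w\|$. By (3.7), $x+\beta\Lambda e_0\in S$. This proves the first property.

Let $y\in Y_{k-1}$ and $0<h\le1$. Set $\lambda_i=0$ for $i>k$, and solve the complementarity problem in the first $k$ indices. For $i>k$, we have $\langle c_i-c_k,x\rangle=-h\beta\lambda_k$, and therefore

$$\sigma_i=\sigma_k+(1-h)\beta\lambda_k\ge0.$$

Thus all of (3.7) holds, and $J_{hM}y=x\in Y_k$.

Finally, put $\bar c=N^{-1}\sum_ic_i$. Then $\langle c_i,\bar c\rangle=\|\bar c\|^2=1+\beta/N$ and $S\subset\{x:\langle\bar c,x\rangle\ge1\}$. Hence $p=\bar c/\|\bar c\|^2$, so $\|p\|\le1$ and $\|p-e_0\|\to0$. The projection of $e_0$ onto $Y_n$ is $(n+\beta)^{-1}\sum_{i\le n}c_i$, which gives $\operatorname{dist}(e_0,Y_n)^2=\beta/(n+\beta)$. ∎

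**Theorem 3.7 (Sublinear lower bounds)** *The following hold for every $n\ge1$.*

*(i) If $\kappa>1$, then $E_n(\mathcal C_\kappa)^2\ge\dfrac{\kappa-1}{n+\kappa-1}$.*

*(ii) If $\kappa>0$, then $E_n(\mathcal M_\kappa)^2\ge\dfrac{2\kappa}{n+2\kappa}$, even when $A$ is required to be linear and skew.*

*(iii) If $\kappa>0$, every $n$-round method whose steps are at most $\bar\psi$ has worst-case squared error at least $\dfrac\kappa{\kappa+n\bar\psi}$ on $\mathcal G_\kappa$.*

*Proof* In each case we take $M$ from Lemma 3.6, apply Lemma 2.4, and let $N\to\infty$.

(i) Let $\beta=\kappa-1$, $A=I-J_M$ and $B=0$. The operator $A$ is firmly nonexpansive and has zero set $S$. Since $Ax\in M(J_Mx)$,

$$\mathrm d_S(x)\le\|Ax\|+\mathrm d_S(J_Mx)\le(1+\beta)\|Ax\|.$$

Take $W_{2i-1}=W_{2i}=Y_i$.

(ii) Let $\beta=2\kappa$. On $\mathbb R^{N+1}\times\mathbb R^{N+1}$, define

$$A(x,y)=(y,-x),\qquad B(x,y)=(2Mx-y,\ x).$$

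The operator $B$ is maximal monotone, being the sum of a maximal monotone operator and a bounded skew operator. We have $(A+B)(x,y)=(2Mx,0)$. So (C3) holds, and the minimum-norm solution is $(p,0)$.

Solving the resolvent equation shows that $J_{\psi B}(\xi,\zeta)=(x,\zeta-\psi x)$, where

$$x=J_{hM}\Big(\frac{\xi+\psi\zeta}{1+\psi^2}\Big),\qquad h=\frac{2\psi}{1+\psi^2}.$$

Since $h\le1$ for every $\psi>0$, we may take $W_{2i-1}=Y_{i-1}\times Y_{i-1}$ and $W_{2i}=Y_i\times Y_i$.

(iii) Let $\beta=\kappa/\bar\psi$, $A=0$, $B=M/\bar\psi$ and $\Psi=(0,\bar\psi]$. Take $W_{2i-1}=Y_{i-1}$ and $W_{2i}=Y_i$. ∎

Part (iii) shows that uniform linear convergence needs exponentially large steps. It also shows that (1.2), with steps bounded by a fixed constant, cannot beat the order $n^{-1/2}$ in any cell of the table, whatever the inertia, relaxation and anchoring. The next result shows that (1.2) attains this order.

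**Theorem 3.8 (Anchored FBF)** *Let $(A,B)\in\mathcal M_\kappa$. Run (1.2) from $0$ with $\gamma_k=0$, $\sigma=1$ and $\psi_k=1/2$. In stage $j=1,2,\dots$, perform $2\cdot4^j$ iterations with $\delta_k=4^{-j}$. At the end of stage $j$, the distance to $p$ is at most $5\sqrt{1+\kappa}\,2^{-j}$. Consequently,*

$$E_n(\mathcal M_\kappa)\le25\sqrt{(1+\kappa)/n}.$$

*Proof* Fix a stage, and put $\delta=4^{-j}$ and $x=J_{(A+B)/(2\delta)}0$. Lemma 2.1 gives $\|x\|\le1$ and $\|x-p\|\le\sqrt{2\kappa}\,2^{-j}$.

We have $2(d_k-u_k)\in(A+B)g_k$, $-2\delta x\in(A+B)x$ and $\|u_k-g_k\|\le\frac12\|d_k-g_k\|$. By monotonicity,

$$\begin{aligned}\|u_k-x\|^2&=\|d_k-x\|^2-\|d_k-g_k\|^2+\|u_k-g_k\|^2-2\langle d_k-u_k,g_k-x\rangle\\&\le\|d_k-x\|^2-\tfrac34\|d_k-g_k\|^2+2\delta\langle x,g_k-x\rangle.\end{aligned}$$

Since $d_k-x=(1-\delta)(t_k-x)-\delta x$, we also have

$$\|d_k-x\|^2\le(1-\delta)^2\|t_k-x\|^2-2\delta\langle x,d_k-x\rangle.$$

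As $2\delta\|d_k-g_k\|-\frac34\|d_k-g_k\|^2\le\frac43\delta^2$, it follows that

$$\|t_{k+1}-x\|^2\le(1-\delta)^2\|t_k-x\|^2+\tfrac43\delta^2.$$

Let $\varepsilon_j$ be the distance to $p$ after stage $j$, so that $\varepsilon_0\le1$. Iterating the last inequality and using $(1-\delta)^{2/\delta}\le1/4$, we obtain

$$\varepsilon_j\le\tfrac14\varepsilon_{j-1}+\Big(\tfrac54\sqrt{2\kappa}+\sqrt{4/3}\Big)2^{-j}\le\tfrac14\varepsilon_{j-1}+\tfrac52\sqrt{1+\kappa}\,2^{-j}.$$

The first assertion follows by induction.

Each iteration takes at most two rounds, so $j$ stages take fewer than $6\cdot4^j$ rounds. For $n\ge6$, choose $j\ge0$ with $6\cdot4^j\le n<24\cdot4^j$. For $n<6$ the bound is trivial. ∎

## 4 An application to split feasibility problems

It remains to exclude rates faster than $n^{-1}$ for $\kappa\ge1$, including the endpoint $\kappa=1$. Problems of the form in Example 1.1 suffice.

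**Theorem 4.1 (Split feasibility)** *For $\kappa\ge1$ and $n\ge1$,*

$$E_n(\mathcal G_\kappa)^2\ge\frac\kappa{2(\kappa+64n^2)}.$$

*The bound already holds for consistent split feasibility problems with $\|T\|\le1$, accessed through $A=T^*(I-P_Q)T$ and $J_{\psi B}=P_C$.*

*Proof* Put

$$N=4n,\qquad\theta=\kappa^{-1/2},\qquad t=(N+4\theta^2N^3)^{-1/2},\qquad h=2\theta N^{3/2}t.$$

For $x\in\mathbb R^{N+1}$, let $\ell_1(x)=x_1-t$ and $\ell_j(x)=x_j-x_{j-1}$ for $2\le j\le N$. The functions

$$f_1=\Big(\tfrac12\sum_{j\text{ odd}}\ell_j^2\Big)^{1/2},\qquad f_2=\Big(\tfrac12\sum_{j\text{ even}}\ell_j^2\Big)^{1/2}$$

are convex, $1$-Lipschitz continuous and independent of $x_0$. Define

$$Q=\{x:x_0\ge\theta h+f_1(x)\},\qquad Q'=\{x:x_0\ge\theta h+f_2(x)\},$$

$$T=\operatorname{diag}(\theta,1,\dots,1),\qquad C=T^{-1}Q',\qquad S=T^{-1}(Q\cap Q').$$

*The error bound.* Let $\mathcal L=\{x:x_0\ge\|x_{>0}\|\}$, which is a self-dual cone. We have $Q+\mathcal L\subset Q$ and $Q'+\mathcal L\subset Q'$. The first inclusion implies $P_Qy-y\in\mathcal L$ for all $y$. The second then gives $P_Q(Q')\subset Q\cap Q'$.

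Every $w\in(A+B)x$ has the form $w=T(y-P_Qy+b)$, with $y=Tx\in Q'$ and $b\in N_{Q'}(y)$. Since $P_Qy\in Q'$, we have $\langle b,y-P_Qy\rangle\ge0$. Hence

$$\|w\|\ge\theta\|y-P_Qy\|\ge\theta^2\|x-T^{-1}P_Qy\|\ge\kappa^{-1}\mathrm d_S(x).$$

Every point of $S$ is a solution, so $S$ is the solution set and (C3) holds.

*The minimum-norm solution.* The point $p=(h,t,\dots,t)$ belongs to $S$ and has norm one. For $x\in S$,

$$\Big|\sum_{j=1}^N(x_j-t)\Big|\le N^{3/2}\Big(\sum_{j=1}^N\ell_j(x)^2\Big)^{1/2}\le2N^{3/2}\max\{f_1(x),f_2(x)\}\le2\theta N^{3/2}(x_0-h).$$

Therefore $\langle p,x-p\rangle=h(x_0-h)+t\sum_{j=1}^N(x_j-t)\ge0$, so $p=P_S0$.

*The lower bound.* We have $\Pi_kQ\subset Q$ for odd $k$ and $\Pi_kC\subset C$ for even $k$. By Lemma 2.3, we may apply Lemma 2.4 with $W_j=V_j$ for $j\ge1$. The embedded problem is again a consistent split feasibility problem, with operator $TU^*$ and sets $\{x:U^*x\in C\}$ and $Q$. Finally,

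$$\operatorname{dist}(p,V_{2n})^2=2nt^2=\frac\kappa{2(\kappa+64n^2)}.\qquad∎$$

Theorems 3.2, 3.5, 3.7, 3.8 and 4.1, together with the inclusions between the classes, establish all nine entries of the table in Section 1.

**Remark 4.2** The condition $\kappa<1$ is restrictive. A consistent split feasibility problem with $\|T\|\le1$ and $S\ne C$ always has $\kappa\ge1$. Indeed, for $x\in C\setminus S$ we have $0\in N_C(x)$ and $\|Ax\|\le\mathrm d_S(x)$.

Inconsistent problems with many solutions of (1.1) can lie below the threshold. Let $C$ be the unit $\ell^1$-ball of $\mathbb R^2$, $Tx=(x_1+x_2)/\sqrt2$ and $Q=\{3/\sqrt2\}$. Then $S$ is the segment from $(1,0)$ to $(0,1)$. For $x\in C\setminus S$, every $w\in(A+B)x$ satisfies $\|w\|\ge\sqrt2+\mathrm d_S(x)\ge2\,\mathrm d_S(x)$. So (C3) holds with $\kappa=1/2$.

## 5 Conclusions

Under the error bound (1.3), linear convergence and minimum-norm selection can be combined uniformly over $1/L$-cocoercive problems exactly when $L<\mu$. The optimal order is $n^{-1}$ at equality and $n^{-1/2}$ beyond it. For the monotone Lipschitz operators allowed in [1], the optimal order is $n^{-1/2}$ for every positive ratio $L/\mu$, and the anchored FBF scheme attains it.

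The lower bounds concern deterministic methods in infinite dimension, and the hard problem depends on the method and on $n$. We have not determined the exact geometric factor for fixed $\kappa<1$, or the sharp dependence on $\kappa$ near $1$. We also do not know whether the threshold disappears for general monotone $A$ when $B$ is required to be a subdifferential.
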